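# RECURSIVE *M*-ESTIMATES THAT ATTAIN THE NONRECURSIVE RATES IN HEAVY-TAILED AND UNIT-ROOT AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

Campbell (1982) proved that a recursive *M*-estimate converges almost surely in a stationary autoregression, under mixing and moment conditions. We replace her scalar gain by a recursively computed matrix and allow any characteristic roots in the closed unit disc. The estimates converge almost surely under a logarithmic moment of order greater than two and a drift condition, which for Huber's score holds for every symmetric unimodal innovation law. If the innovations are also in Feller's class and suitably centered, we obtain the rate in probability in every direction, uniformly in the parameter and with no logarithmic loss. For symmetric $\alpha$-stable innovations it is $n^{1/\alpha}$ in the stationary case and $n^{1/2+1/\alpha}$ for a random walk, and the algorithm uses neither $\alpha$ nor the roots. The rate is optimal when the Fisher information is finite. For Campbell's own recursion, we remove the mixing hypothesis and the higher moment conditions.

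*AMS subject classification.* Primary 62L12, 62M10; secondary 62F35, 62L20.
*Key words and phrases.* Robustness, stochastic approximation, infinite variance, unit roots.

## 1. Introduction

Consider an autoregression of known order $q$ with i.i.d. innovations,

$$X_{n+1}=\langle\theta,x_n\rangle+U_{n+1},\qquad x_n=(X_n,\dots,X_{n-q+1})'. \tag{1.1}$$

An *M*-estimate of $\theta$ is a root $t$ of $\sum_k\psi(X_{k+1}-\langle t,x_k\rangle)x_k=0$. With a bounded score $\psi$ it profits from heavy tails: a large innovation does limited harm as an error and then becomes a very informative regressor. For tail index $\alpha<2$, and up to slowly varying factors, the rate is $n^{1/\alpha}$ in the stationary case (Davis, Knight and Liu, 1992) and $n^{1/2+1/\alpha}$ for a random walk (Knight, 1989). Sohrabi and Zarepour (2015) treat general roots on the unit circle.

These estimates require the whole record. To avoid storing it, Campbell (1982) studied the recursion

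$$T_{n+1}=T_n+a_n\gamma(x_n)\psi(X_{n+1}-\langle T_n,x_n\rangle), \tag{1.2}$$

with deterministic gains $a_n$ and a weighted regressor $\gamma(x)=xg(x)$. She proved almost sure convergence for a stationary process, assuming a mixing rate tied to the gains and moment conditions on $\gamma(x_n)$ and $\langle x_n,\gamma(x_n)\rangle$.

Later work has gone in two directions. In the first, Englund, Holst and Ruppert (1989) obtained asymptotic representations for recursive estimates under stationarity and strong mixing. Cipra and Romera (1991) proved strong consistency of a robust Kalman recursion for a first-order autoregression, and Sejling et al. (1994) developed robust recursions with matrix gains. Sharia (2008, 2010) gave general sufficient conditions for convergence and asymptotic linearity, and applied the former to (1.2) with symmetric bell-shaped innovation densities.

The second direction starts from the analysis of least squares by Lai and Wei (1982), which bounds the weighted error by the logarithm of a determinant. Bounds of this kind for nonlinear recursions are given by Zhang, Zhao and Guo (2022), Zheng and Guo (2024), and Wang et al. (2025). These three papers assume bounded regressors and a known bounded parameter set, and their bounds contain logarithmic factors. We know of no recursive *M*-estimate that has been shown to attain the heavy-tailed rates quoted above.

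We construct one here. The obstacle is that, with infinite variance, single observations can keep a leverage of order one however long the series, so the recursion cannot be linearized. Instead we prove two opposing bounds for the total leverage $S_n$ of the latter half of the sample. Its mean is controlled by the growth of the log-determinant of the inverse gain matrix, and that growth is controlled by $\log S_n$. Together these force $ES_n$ to stay bounded, and the rate follows.

Several ingredients are borrowed:

- The log-determinant argument is that of Lai and Wei (1982).
- Scaling by the predictive standard deviation goes back to Masreliez and Martin (1977). A related scaling is used by Wang et al. (2025).
- Linearly increasing weights were used to remove a logarithm in stochastic gradient methods by Lacoste-Julien, Schmidt and Bach (2012).
- Small-ball estimates on blocks replace mixing, as in Simchowitz et al. (2018).

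Section 2 states the algorithm and the results. Section 3 measures the growth of the regressors, Section 4 proves two lemmas on the recursion, and Section 5 proves the main theorem. Section 6 shows that the rate is optimal and returns to (1.2).

## 2. Statement of results

Let $U,U_1,U_2,\dots$ be i.i.d. with a nondegenerate law $F$, and let $\mathcal F_n$ be the past up to time $n$. Write (1.1) as $x_{n+1}=Ax_n+U_{n+1}e$, where $A$ is the companion matrix of $\theta$ and $e=(1,0,\dots,0)'$. Let $\Theta$ be the compact set of all $\theta$ for which every eigenvalue of $A$ has modulus at most one. Inequalities between symmetric matrices are inequalities between quadratic forms.

Fix $\kappa\in(0,1]$, a vector $T_0$ and a positive definite matrix $H_0$. The algorithm is

$$\begin{aligned}
r_n&=X_{n+1}-\langle T_n,x_n\rangle, & \sigma_n^2&=1+x_n'H_n^{-1}x_n,\\
\tilde H_n&=H_n+\frac{\kappa\,x_nx_n'}{\sigma_n^2+r_n^2}, & H_{n+1}&=\frac{n+1}{n+2}\,\tilde H_n,\\
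T_{n+1}&=T_n+\tilde H_n^{-1}\frac{x_n}{\sigma_n}\,\psi(r_n).
\end{aligned}\tag{2.1}$$

This is (1.2) with gain $\tilde H_n^{-1}$ and weighted regressor $x_n/\sigma_n$. It stores $O(q^2)$ numbers and, with the rank-one inversion formula, takes $O(q^2)$ operations per observation.

We treat $x_0,T_0,H_0$ as constants. Conditioning extends the almost sure and $O_P$ conclusions to random starting values independent of $U_1,U_2,\dots$, and hence to a stationary start.

Put $\Psi(a)=E\psi(U+a)$ and $m(b)=E\min(U^2/b^2,1)$. For $n\ge1$, let $b_n$ be the least $b\ge1$ with $nm(b)\le1$. The function $m$ is continuous and nonincreasing, and $b^2m(b)$ is nondecreasing. Hence

$$m(1)\le nm(b_n)\le1,\qquad b_n^2\ge m(1)\,n. \tag{2.2}$$

Errors will be measured in the norm

$$\|v\|_n=(v'\Gamma_nv)^{1/2},\qquad \Gamma_n=b_n^2W_n,\qquad W_n=\sum_{i=0}^{n-1}A^i(A^i)'.$$

Since $W_n\ge I$, we have $\|v\|_n\ge b_n|v|$. The matrix $\Gamma_n$ describes the size of the design matrix $\sum_{k<n}x_kx_k'$. It is not used by the algorithm.

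**CONDITIONS.**

B1: $\psi$ is measurable and $|\psi|\le M<\infty$.

B2: For all real $a$ and all $\sigma\ge1$,
$$a\Psi(a)\ge\kappa a^2\,E\frac{\sigma}{\sigma^2+(U+a)^2}.$$

B3: For some $C,\epsilon>0$, $m(tb)\le Ct^{-\epsilon}m(b)$ for all $t,b\ge1$.

B4: For some $C$, $|E(U;|U|\le b)|\le Cb\,m(b)$ for all $b\ge1$.

Condition B3 is a form of Feller's stochastic compactness condition. It holds in the domain of attraction of any stable law of index $\alpha\in(0,2]$, since $m$ is then regularly varying with index $-\alpha$. Condition B4 holds if $F$ is symmetric, or has mean zero and finite variance. Condition B2 strengthens Campbell's requirement $a\Psi(a)\ge0$, but it allows arbitrarily heavy tails.

**PROPOSITION 2.1.** *Assume* B1.

(i) B2 *holds if $F$ is symmetric and unimodal, $\psi$ is odd, and $\psi(u)\ge\kappa\arctan u$ for $u\ge0$.*

(ii) B2 *holds for all sufficiently small $\kappa$ if $a\Psi(a)\ge c\min(a^2,|a|)$ for some $c>0$ and all $a$, and $P(|U-a|\le1)=O(1/|a|)$ as $|a|\to\infty$.*

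The last requirement in (ii) is met whenever $F$ is unimodal or $E|U|<\infty$.

**PROOF.** Put $p(a)=E[\sigma/\{\sigma^2+(U+a)^2\}]$.

In case (i) we may take $a>0$. By Khinchine's theorem, $F$ is a mixture of uniform laws on intervals $[-s,s]$, $s\ge0$. It follows that $p$ is nonincreasing on $[0,\infty)$. It also follows that $Ef(U+a)\ge0$ for every bounded odd $f$ that is nonnegative on $[0,\infty)$. Taking $f(u)=\psi(u)-\kappa\arctan(u/\sigma)$ gives

$$\kappa a\,p(a)\le\kappa\int_0^ap(t)\,dt=\kappa E\arctan\frac{U+a}{\sigma}\le\Psi(a).$$

In case (ii) it suffices to show that $p(a)\le C\min(1,1/|a|)$, uniformly in $\sigma\ge1$. Clearly $p\le1$. For large $|a|$, the integrand is at most $1/|a|$ where $|U+a|\ge|a|/2$. Cover the remaining values of $U$ by consecutive unit intervals. Each has probability $O(1/|a|)$, and the suprema of the integrand over them have a sum bounded independently of $\sigma$. ∎

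Our main result is the following.

**THEOREM 1.** *Assume* B1 *and* B2, *let $\theta\in\Theta$, and define $T_n$ by* (2.1).

(a) *If $E(\log^+|U|)^p<\infty$ for some $p>2$, then $T_n\to\theta$ almost surely.*

(b) *Under* B3, $\|T_n-\theta\|_n=O((\log n)^C)$ *almost surely, for some constant $C$.*

(c) *Under* B3 *and* B4, *there are $C,\eta>0$ such that*

$$P_\theta(\|T_n-\theta\|_n>t)\le Ct^{-\eta}\qquad\text{for all }t\ge1,\ n\ge1,\ \theta\in\Theta. \tag{2.3}$$

*Without* B4, (2.3) *still holds with $\Theta$ replaced by any compact $\Theta_0\subset\Theta$ on which $\theta_1+\dots+\theta_q\ne1$.*

For example, take $\kappa=1$ and Huber's score truncated at $2.5$, one of the scores in Campbell's simulations. Then B1–B4 hold for every symmetric $\alpha$-stable law, $0<\alpha\le2$, at any scale, and $b_n$ is of order $n^{1/\alpha}$. This single algorithm therefore satisfies

$$n^{1/\alpha}|T_n-\theta|=O_P(1)\quad\text{uniformly on }\Theta.$$

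For $q=1$ and $\theta=\pm1$ we have $W_n=n$, and the rate becomes $n^{1/2+1/\alpha}$. Because (2.3) is uniform, it also covers multiple roots and roots that approach the unit circle as $n$ grows.

Theorem 1 concerns a modified gain, and Section 6 shows that (1.2) itself can fail at a unit root. In the stationary case, however, Campbell's theorem can be strengthened without changing her algorithm.

**THEOREM 2.** *Let the eigenvalues of $A$ lie in the open unit disc, let $E\log^+|U|<\infty$, and let $x_n=\sum_{i\ge0}A^ie\,U_{n-i}$ be the stationary solution of* (1.1). *Suppose that:*

1. *$\psi$ is bounded, $\Psi$ is continuous, and $a\Psi(a)\ge0$ for all $a$;*
2. *$\gamma(x)=xg(x)$ with $g\ge0$ measurable, and $E|\gamma(x_0)|^2<\infty$;*
3. *$E\{\langle d,\gamma(x_0)\rangle\Psi(\langle d,x_0\rangle)\}>0$ for every $d\ne0$;*
4. *$a_n>0$, $\sum a_n=\infty$ and $\sum a_n^2<\infty$.*

*Then the estimates* (1.2) *converge almost surely to $\theta$, for any $T_0$ determined by the observations up to time zero.*

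This drops Campbell's moment conditions A4 and A5 and her mixing and gain conditions A10–A12, and it weakens A3, A6 and A8. In particular, A4 is not needed for Cauchy innovations, as her simulations suggested.

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $q,F,\psi,\kappa$, the starting values and $\Theta_0$, but not on $\theta$ or on time.

## 3. Growth of the regressors

We first show that $\Gamma_n$ grows regularly, and then compare it with the design matrix from both sides.

**PROPOSITION 3.1.** *For $\theta\in\Theta$ and $1\le k\le n$, $W_n\le C(n/k)^CW_k$. Under* B3, *also $\Gamma_n\le C(n/k)^C\Gamma_k$.*

**PROOF.** Fix $j\ge1$. The eigenvalues of $A^j$ lie in the closed unit disc. The Cayley–Hamilton theorem therefore gives $A^{qj}=\sum_{l<q}c_lA^{lj}$ with $|c_l|\le\binom ql$. By the Cauchy–Schwarz inequality,

$$|(A^{i+qj})'v|^2\le4^q\sum_{l=0}^{q-1}|(A^{i+lj})'v|^2 .$$

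For an integer $s\ge q$, summing over $(s-q)j\le i<(s-q+1)j$ yields $W_{(s+1)j}\le(1+4^q)W_{sj}$.

If $k\ge q$, take $j=\lfloor k/q\rfloor$. Then $qj\le k$ and $2k\le4qj$, so $W_{2k}\le(1+4^q)^{3q}W_k$. If $k<q$, then $W_{2k}\le CI\le CW_k$ by compactness of $\Theta$. Repeated doubling proves the first assertion.

For the second, (2.2) and B3 give $m(1)/n\le m(b_n)\le C(b_n/b_k)^{-\epsilon}/k$. Hence $b_n/b_k\le C(n/k)^{1/\epsilon}$. ∎

Since $W_1=\Gamma_1=I$, the norm of $A^n$ grows at most polynomially. Under B3 so does that of $\Gamma_n$.

**PROPOSITION 3.2.** *There is $c_0>0$ such that, for all $\theta\in\Theta$, $j\ge0$, $L\ge1$ and every $\mathcal F_j$-measurable vector $v$,*

$$P\Big(\sum_{i=0}^{2L+q-1}\langle v,x_{j+i}\rangle^2\ge c_0\|v\|_L^2\ \Big|\ \mathcal F_j\Big)\ge c_0 .$$

**PROOF.** Work conditionally on $\mathcal F_j$. Let $Y$ be the vector with entries $\langle v,x_{j+i}\rangle$, $0\le i<2L+q$. Let $Y^*$ be formed in the same way from $x_j$ and an independent copy $U_{j+1}^*,U_{j+2}^*,\dots$ of the future innovations. Then

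$$Y-Y^*=\sum_lD_ly_l,\qquad D_l=U_{j+l}-U^*_{j+l},$$

where the $i$th entry of $y_l$ is $v'A^{i-l}e$ for $i\ge l$ and zero otherwise.

The matrix $Q=(e,Ae,\dots,A^{q-1}e)$ is triangular with unit diagonal and bounded entries, so $QQ'\ge cI$. Thus, for $1\le l\le L$,

$$|y_l|^2\ge\sum_{i=0}^{L+q-2}(v'A^ie)^2\ge\frac1q\sum_{i=0}^{L-1}|Q'(A^i)'v|^2\ge c\,v'W_Lv .$$

Given the $|D_l|$, the $D_l$ carry independent symmetric signs. The variable $|Y-Y^*|^2$ then has mean $\sum D_l^2|y_l|^2$, and its second moment is at most three times the square of this mean. The Paley–Zygmund inequality shows that, with conditional probability at least $1/12$,

$$|Y-Y^*|^2\ge c\,v'W_Lv\sum_{l=1}^LD_l^2. \tag{3.1}$$

Let $m^*(b)=E\min(D_1^2/b^2,1)$, and choose $R$ with $P(|U|\le R)\ge1/2$. Considering the event $|U_{j+1}|>2R$, $|U^*_{j+1}|\le R$ gives $m(b)\le8m^*(b)+4R^2/b^2$. For $b\ge1$ we also have $m^*(b)\ge m^*(1)/b^2$, and $m^*(1)>0$ because $F$ is nondegenerate. Hence $m^*(b)\ge c\,m(b)$.

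By (2.2), the sum $\sum_{l\le L}\min(D_l^2/b_L^2,1)$ has mean $\mu\ge c$. Its second moment is at most $\mu+\mu^2$. A second use of the Paley–Zygmund inequality gives $P(\sum_{l\le L}D_l^2\ge cb_L^2)\ge c$.

With (3.1), this shows that $|Y-Y^*|\ge c\|v\|_L$ with probability at least $c$. The result follows because $Y$ and $Y^*$ have the same law and $|Y-Y^*|\le|Y|+|Y^*|$. ∎

**PROPOSITION 3.3.** *Assume* B3, *and assume either* B4 *and $\theta\in\Theta$, or $\theta\in\Theta_0$. Then $Z_n=\sum_{j<n}x_j'\Gamma_n^{-1}x_j$ satisfies $P(Z_n>t)\le Ct^{-c}$ for all $t,n\ge1$.*

**PROOF.** Put $\beta=tb_n$, $\bar U_k=U_k1(|U_k|\le\beta)$ and $\mu=E\bar U_k$. By B3 and (2.2),

$$P(\bar U_k\ne U_k\text{ for some }k\le n)\le nm(\beta)\le Ct^{-\epsilon}.$$

Also $n\mu^2\le nE\bar U_k^2\le\beta^2nm(\beta)\le\beta^2$.

Write $|y|_*^2=y'W_n^{-1}y$, so that $|y|_*\le|y|$. Since $\sum_{i<n}A^iyy'(A^i)'\le|y|^2W_n$, we have

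$$\sum_{i<n}|A^iy|_*^2\le q|y|^2. \tag{3.2}$$

The process driven by the truncated innovations is

$$\bar x_j=A^jx_0+\sum_{i<j}A^ie\,(\bar U_{j-i}-\mu)+\mu\sum_{i<j}A^ie .$$

For each of the three terms we bound the expected squared $*$-norm, summed over $j<n$. By (3.2), the first contributes at most $q|x_0|^2$ and the second at most $qnE\bar U_1^2\le q\beta^2$.

Under B4, $n|\mu|\le C\beta$, and the third contributes at most $qn^2\mu^2\le C\beta^2$. On $\Theta_0$, the vector $y=(I-A)^{-1}e$ is bounded, because $\det(I-A)=1-\sum\theta_i$. The third term then equals $\mu(y-A^jy)$ and contributes at most $2\mu^2(n+q)|y|^2\le C\beta^2$.

In both cases $E\sum_{j<n}\bar x_j'\Gamma_n^{-1}\bar x_j\le Ct^2$. Markov's inequality now gives $P(Z_n>t^3)\le Ct^{-\epsilon}+C/t$. ∎

## 4. Lemmas

Define

$$V_n=(\theta-T_n)'H_n(\theta-T_n),\qquad \ell_n=\log\det\{(n+1)H_n\},$$

$$\tau_n=\frac{x_n'H_n^{-1}x_n}{\sigma_n^2}\in[0,1),\qquad S_n=\sum_{n/2\le k<n}\tau_k .$$

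We call $\tau_n$ the leverage. From (2.1) and the inequality $xx'\le(x'H^{-1}x)H$,

$$(n+1)H_n\ \text{is nondecreasing},\qquad H_{n+1}\le H_n+\sigma_n^{-2}x_nx_n'\le(1+\tau_n)H_n. \tag{4.1}$$

The first lemma charges both the error and the leverage to the growth of $\ell_n$.

**LEMMA 4.1.** *Under* B1 *and* B2, *$0\le\ell_{n+1}-\ell_n\le\log2$, and there is a constant $K$ such that*

$$\frac{n+2}{n+1}E(V_{n+1}\mid\mathcal F_n)+\tau_n\le V_n+K\,E(\ell_{n+1}-\ell_n\mid\mathcal F_n). \tag{4.2}$$

**PROOF.** Put $\delta=\langle\theta-T_n,x_n\rangle$, so that $r_n=U_{n+1}+\delta$. The determinant formula for a rank-one update gives

$$\ell_{n+1}-\ell_n=\log\Big(1+\frac{\kappa\tau_n}{1+r_n^2/\sigma_n^2}\Big)\ge\frac{\kappa\tau_n}{2(1+r_n^2/\sigma_n^2)}. \tag{4.3}$$

The equality proves the first assertion.

Expanding $(\theta-T_{n+1})'\tilde H_n(\theta-T_{n+1})$ gives

$$\frac{n+2}{n+1}V_{n+1}=V_n+\frac{\kappa\delta^2}{\sigma_n^2+r_n^2}-\frac{2\delta\psi(r_n)}{\sigma_n}+\psi^2(r_n)\frac{x_n'\tilde H_n^{-1}x_n}{\sigma_n^2}.$$

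The last term is at most $M^2\tau_n$. Since $\delta^2/\sigma_n^2\le V_n$, induction shows that each $V_n$ is a bounded random variable. Taking conditional expectations and using B2, we obtain

$$\frac{n+2}{n+1}E(V_{n+1}\mid\mathcal F_n)\le V_n-\frac{\delta\Psi(\delta)}{\sigma_n}+M^2\tau_n. \tag{4.4}$$

Let $p_B=E\{1+(|U|+B)^2\}^{-1}>0$. For $|a|\ge1$, B2 with $\sigma=|a|$ gives $a\Psi(a)\ge\kappa p_1|a|$. Fix $B=\max\{1,(M^2+1)/(\kappa p_1)\}$.

If $|\delta|\ge B\sigma_n$, then $\delta\Psi(\delta)/\sigma_n\ge M^2+1\ge(M^2+1)\tau_n$, and (4.2) follows from (4.4).

If $|\delta|<B\sigma_n$, then $|r_n|/\sigma_n\le|U_{n+1}|+B$, so (4.3) gives $E(\ell_{n+1}-\ell_n\mid\mathcal F_n)\ge\kappa p_B\tau_n/2$. As $\delta\Psi(\delta)\ge0$, (4.2) holds with $K=2(M^2+1)/(\kappa p_B)$. ∎

The second lemma says that $H_n$ is unlikely to be small in any direction unless much leverage has accumulated.

**LEMMA 4.2.** *For $\theta\in\Theta$ and $1\le L\le n$,*

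$$P\big(H_n\not\ge c\,\Gamma_L,\ S_n<cn/L\big)\le Ce^{-cn/L}.$$

**PROOF.** We may assume $n/L\ge8(q+2)$, since otherwise the bound holds for large $C$. The integers in $[n/2,n)$ then contain $J\ge cn/L$ disjoint blocks, each consisting of $2L+q$ consecutive integers.

For a block beginning at $j$, let $v_j$ be an $\mathcal F_j$-measurable minimizer of $v'H_jv$ subject to $\|v\|_L=1$. Call the block *excited* if $\sum_i\langle v_j,x_i\rangle^2\ge c_0$, where $i$ runs over the block. By Proposition 3.2 and the Azuma–Hoeffding inequality, at least $c_0J/2$ blocks are excited, except on an event of probability at most $\exp(-c_0^2J/2)$.

Suppose that $H_n\not\ge(c_0/2)\Gamma_L$. By (4.1), $H_j\le2H_n$ for $n/2\le j\le n$. Hence $v_j'H_jv_j\le c_0$ for every block.

Now suppose that some block has $\sum_i\tau_i<1/4$. By (4.1), $H_i\le e^{1/4}H_j$ throughout that block, and so

$$\sum_i\langle v_j,x_i\rangle^2\le\sum_i(v_j'H_iv_j)\frac{\tau_i}{1-\tau_i}\le e^{1/4}c_0\cdot\frac43\cdot\frac14<c_0 .$$

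Such a block is not excited. Every excited block therefore contributes at least $1/4$ to $S_n$, and $S_n\ge c_0J/8$ outside the exceptional event. ∎

## 5. Almost sure convergence and its rate

As in Campbell's proof, we use a theorem of Robbins and Siegmund (1971).

**LEMMA 5.1.** *Let $z_n,\xi_n,\zeta_n$ be nonnegative and $\mathcal F_n$-measurable, with $E(z_{n+1}\mid\mathcal F_n)\le z_n+\xi_n-\zeta_n$. Then, almost surely on $\{\sum\xi_n<\infty\}$, $z_n$ has a finite limit and $\sum\zeta_n<\infty$.*

We also use Lévy's extension of the Borel–Cantelli lemma. It states that, for a uniformly bounded nonnegative adapted sequence, $\sum\xi_{n+1}$ and $\sum E(\xi_{n+1}\mid\mathcal F_n)$ almost surely converge or diverge together.

**PROOF OF THEOREM 1(a) AND (b).** By (4.1), $H_n\le H_0+\sum_{k<n}x_kx_k'$. Since the norm of $A^k$ grows at most polynomially,

$$\ell_n-\ell_0=O\big(\log n+\max_{k\le n}\log^+|U_k|\big).$$

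In case (a), the Borel–Cantelli lemma shows that this is $O(n^{1/p})$ almost surely. We then set $G_n=(n+1)^\rho$ with $1/p<\rho<1/2$. In case (b), $P(|U|>t)\le m(t)\le Ct^{-\epsilon}$, so it is $O(\log n)$ almost surely. We then set $G_n=\log^2(n+3)$. In both cases

$$\sum_n\frac{\ell_{n+1}-\ell_n}{G_n}=\sum_n(\ell_{n+1}-\ell_0)\Big(\frac1{G_n}-\frac1{G_{n+1}}\Big)<\infty\quad\text{a.s.}$$

By Lévy's lemma, $\sum E(\ell_{n+1}-\ell_n\mid\mathcal F_n)/G_n<\infty$ almost surely. Divide (4.2) by $G_n$ and apply Lemma 5.1 to $z_n=V_n/G_n$. This gives, almost surely, $V_n=O(G_n)$ and $\sum\tau_n/G_n<\infty$. The latter implies $S_n=o(G_n)$.

Take $L_n=\lceil n/G_n\rceil$, so that $n/L_n\sim G_n$. The bounds in Lemma 4.2 are then summable in $n$. Hence, almost surely, $H_n\ge c\,\Gamma_{L_n}$ for all large $n$, and

$$\|T_n-\theta\|_{L_n}^2=O(G_n)\quad\text{a.s.} \tag{5.1}$$

In case (a), (2.2) and (5.1) give $|T_n-\theta|^2=O(G_n^2/n)$, which tends to zero. In case (b), Proposition 3.1 gives $\Gamma_n\le CG_n^C\Gamma_{L_n}$, and the assertion follows from (5.1). ∎

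**PROOF OF THEOREM 1(c).** Multiply (4.2) at time $k$ by $k+1$, take expectations, and sum over $0\le k<n$. Since

$$\sum_{k<n}(k+1)(\ell_{k+1}-\ell_k)=\sum_{k<n}(\ell_n-\ell_k),$$

we get

$$(n+1)EV_n+\sum_{k<n}(k+1)E\tau_k\le V_0+K\sum_{k<n}E(\ell_n-\ell_k).$$

The term $k=0$ on the right is at most $Kn\log2$, and $V_0$ is bounded on $\Theta$. Therefore

$$EV_n+\tfrac12ES_n\le C+\frac K{n+1}\sum_{k=1}^{n-1}E(\ell_n-\ell_k). \tag{5.2}$$

To estimate the right side, let $Y_n$ be the least number $y\ge1$ with $\Gamma_n\le yH_n$. In the other direction,

$$H_n\le H_0+\sum_{k<n}x_kx_k'\le(C+Z_n)\Gamma_n .$$

Hence, for $1\le k<n$,

$$\ell_n-\ell_k\le q\log\frac nk+q\log(C+Z_n)+\log\frac{\det\Gamma_n}{\det\Gamma_k}+q\log Y_k .$$

Propositions 3.1 and 3.3 now give

$$E(\ell_n-\ell_k)\le C+C\log(n/k)+qE\log Y_k. \tag{5.3}$$

We claim that there is a constant $C_1\ge1$ such that

$$P(Y_n>C_1t^{C_1})\le\frac{C(1+ES_n)}t\qquad\text{for all }t\ge1. \tag{5.4}$$

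For $t\le n$, take $L=\lceil n/t\rceil$, so that $t/2\le n/L\le t$. By Proposition 3.1, $H_n\ge c\,\Gamma_L$ implies $Y_n\le Ct^C$. For $C_1$ large enough, Lemma 4.2 therefore bounds the left side of (5.4) by $P(S_n\ge ct/2)+Ce^{-ct/2}$. Markov's inequality then gives (5.4).

For $t>n$, use $H_n\ge H_0/(n+1)$ and $\Gamma_n\le Cn^CI$. These give $Y_n\le Cn^C$ surely, so the left side of (5.4) vanishes if $C_1$ is large enough. The claim is proved.

Integrating (5.4) yields

$$E\log Y_n\le\log C_1+C_1\int_1^\infty\min\Big\{1,\frac{C(1+ES_n)}t\Big\}\frac{dt}t\le C+C\log(1+ES_n). \tag{5.5}$$

Let $s_n=\max_{k\le n}ES_k$, which is finite because $S_k\le k$. Combine (5.2), (5.3) and (5.5), and use $\sum_{k=1}^{n-1}\log(n/k)\le n$. The result is

$$EV_n+\tfrac12ES_n\le C+C\log(1+s_n). \tag{5.6}$$

The right side is nondecreasing in $n$, so $s_n\le C+C\log(1+s_n)$. This forces $s_n\le C$, uniformly in $n$ and $\theta$.

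Returning to (5.6) and (5.4), we obtain $EV_n\le C$ and $P(Y_n>t)\le Ct^{-c}$. Finally, $\|T_n-\theta\|_n^2\le Y_nV_n$, so

$$P(\|T_n-\theta\|_n>t)\le P(Y_n>t)+P(V_n>t)\le Ct^{-\eta}.\qquad∎$$

## 6. Additional results

A standard two-point argument shows that $\|\cdot\|_n$ is the right norm, even for estimates that use the whole record.

**PROPOSITION 6.1.** *Assume the hypotheses of Proposition 3.3, and let $F$ have an absolutely continuous density $f$ with finite Fisher information $\mathcal I$. For each $\varepsilon>0$ there is $c>0$ with the following property. If $\|h\|_n\le c$, then the laws $P$ and $P'$ of $(X_1,\dots,X_n)$ under $\theta$ and $\theta+h$ are within $\varepsilon$ in total variation.*

**PROOF.** The Hellinger affinity $\varphi(a)=\int\{f(u)f(u-a)\}^{1/2}du$ is at least $1-\mathcal Ia^2/8$. Fix $0<\rho<8/\mathcal I$, and let $\nu$ be the first $k$ with $\sum_{j\le k}\langle h,x_j\rangle^2>\rho$. Put $h_k=\langle h,x_k\rangle1(k<\nu)$, so that $\sum h_k^2\le\rho$. Let $P''$ be the law obtained by adding $h_k$ to the right side of (1.1) at step $k$.

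Under $P$, the product

$$\prod_{k<n}\frac{\{f(U_{k+1}-h_k)/f(U_{k+1})\}^{1/2}}{\varphi(h_k)}$$

has mean one, while $\prod\varphi(h_k)\ge1-\mathcal I\rho/8$. The affinity of $P$ and $P''$ is therefore at least $1-\mathcal I\rho/8$. Their total variation distance is consequently at most $\frac12(\mathcal I\rho)^{1/2}$.

The laws $P'$ and $P''$ agree on $\{\nu\ge n\}$, so their distance is at most $P''(\nu<n)$. It follows that the distance between $P$ and $P'$ is at most

$$(\mathcal I\rho)^{1/2}+P(\nu<n)\le(\mathcal I\rho)^{1/2}+P(Z_n\|h\|_n^2>\rho).$$

Choose $\rho$ small, and then choose $c$ by Proposition 3.3. ∎

Take $\varepsilon=1/3$ and any $h$ with $\|h\|_n=c$, the norm being computed at $\theta$. Then every estimate has error at least $c/2$ in this norm, with probability at least $1/3$, under $\theta$ or under $\theta+h$. If $\theta$ is interior to $\Theta$, both points lie in $\Theta$ for large $n$.

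We now turn to Campbell's recursion.

**PROOF OF THEOREM 2.** Here $\mathcal F_n=\sigma(U_k:k\le n)$. Replacing $T_0$ by $T_01(|T_0|\le R)$ and letting $R\to\infty$, we may assume that $T_0$ is bounded. Put $d_n=\theta-T_n$, $M=\sup|\psi|$ and

$$f(d,x)=g(x)\langle d,x\rangle\Psi(\langle d,x\rangle)\ge0 .$$

Then

$$E(|d_{n+1}|^2\mid\mathcal F_n)\le|d_n|^2-2a_nf(d_n,x_n)+M^2a_n^2|\gamma(x_n)|^2 .$$

The last terms have a summable expectation. By Lemma 5.1, $|d_n|$ has a finite limit almost surely. Also $d_{n+1}-d_n\to0$ almost surely, because $a_n\gamma(x_n)\to0$. Taking expectations gives $\sum a_nEf(d_n,x_n)<\infty$, so $Ef(d_n,x_n)\to0$ along some subsequence.

Fix $d\ne0$. Since $f$ is continuous in its first argument, assumption 3 and monotone convergence provide $r>0$ for which

$$f_0(x)=\min\Big\{1,\inf_{|d'-d|\le2r}f(d',x)\Big\}$$

has mean $\mu=Ef_0(x_0)>0$. By the reverse martingale theorem and Kolmogorov's zero–one law,

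$$\varepsilon_N=E\big|E\{f_0(x_0)\mid\mathcal F_{-N}\}-\mu\big|\to0 .$$

For fixed $N$ we have $d_n-d_{n-N}\to0$ almost surely, and $d_{n-N}$ is $\mathcal F_{n-N}$-measurable. Hence, by stationarity,

$$\begin{aligned}
Ef(d_n,x_n)&\ge E\{f_0(x_n);\ |d_{n-N}-d|\le r\}-o(1)\\
&\ge\mu P(|d_{n-N}-d|\le r)-\varepsilon_N-o(1)\\
&\ge\mu P(|d_n-d|\le r/2)-\varepsilon_N-o(1).
\end{aligned}$$

Let $n\to\infty$ along the subsequence, and then let $N\to\infty$. This shows that $P(|d_n-d|\le r/2)\to0$ along the subsequence.

Each annulus $\{1/k\le|d|\le k\}$ is covered by finitely many such balls. Thus $P(1/k\le|d_n|\le k)\to0$ along the subsequence, for every $k$. The almost sure limit of $|d_n|$ must therefore be zero. ∎

Beyond stationarity, this proof uses only the triviality of the remote past, which Campbell's mixing hypothesis also implies. It therefore covers every case of her theorem.

Theorem 2 does not extend to unit roots. Take $q=2$, $\theta=(1,0)'$, $x_0=0$, standard normal innovations, $a_n=1/(n+1)$, and any bounded $\psi$ and bounded $\gamma(x)=xg(x)$. With $v=(1,-1)'$ and $n\ge2$,

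$$|\langle v,\gamma(x_n)\rangle|=g(x_n)|U_n|\le C\min\{1,|U_n|/|X_{n-1}|\}\le C|U_n/X_{n-1}|^{1/2}.$$

The right side has mean $O(n^{-1/4})$. Hence $\sup_n|\langle v,T_n-T_0\rangle|$ is bounded by an almost surely finite variable that does not depend on $T_0$. The probability that (1.2) converges to $\theta$ therefore tends to zero as $|\langle v,T_0-\theta\rangle|\to\infty$. In the same example, (2.1) with Huber's score truncated at $2.5$ converges from every starting point.

Theorem 1 has three limitations. It does not cover explosive roots. Condition B2 excludes scores that redescend to zero. Finally, it gives the order of the error but no limiting distribution, and we do not claim that (2.1) attains the best constant.

## REFERENCES

CAMPBELL, K. (1982). Recursive computation of *M*-estimates for the parameters of a finite autoregressive process. *Ann. Statist.* **10** 442–453.

CIPRA, T. and ROMERA, R. (1991). Robust Kalman filter and its application in time series analysis. *Kybernetika* **27** 481–494.

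DAVIS, R. A., KNIGHT, K. and LIU, J. (1992). *M*-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* **40** 145–180.

ENGLUND, J.-E., HOLST, U. and RUPPERT, D. (1989). Recursive estimators for stationary, strong mixing processes: a representation theorem and asymptotic distributions. *Stochastic Process. Appl.* **31** 203–222.

KNIGHT, K. (1989). Limit theory for autoregressive-parameter estimates in an infinite-variance random walk. *Canad. J. Statist.* **17** 261–278.

LACOSTE-JULIEN, S., SCHMIDT, M. and BACH, F. (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

LAI, T. L. and WEI, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10** 154–166.

MASRELIEZ, C. J. and MARTIN, R. D. (1977). Robust Bayesian estimation for the linear model and robustifying the Kalman filter. *IEEE Trans. Automat. Control* **22** 361–371.

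ROBBINS, H. and SIEGMUND, D. (1971). A convergence theorem for non-negative almost supermartingales and some applications. In *Optimizing Methods in Statistics* (J. S. Rustagi, ed.) 233–257. Academic, New York.

SEJLING, K., MADSEN, H., HOLST, J., HOLST, U. and ENGLUND, J.-E. (1994). Methods for recursive robust estimation of AR parameters. *Comput. Statist. Data Anal.* **17** 509–536.

SHARIA, T. (2008). Recursive parameter estimation: convergence. *Stat. Inference Stoch. Process.* **11** 157–175.

SHARIA, T. (2010). Recursive parameter estimation: asymptotic expansion. *Ann. Inst. Statist. Math.* **62** 343–362.

SIMCHOWITZ, M., MANIA, H., TU, S., JORDAN, M. I. and RECHT, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *Proc. 31st Conference on Learning Theory* 439–473.

SOHRABI, M. and ZAREPOUR, M. (2015). Asymptotic theory for *M*-estimates in unstable AR($p$) processes with infinite variance innovations. arXiv:1506.05830.

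WANG, J., ZHANG, Y.-J., ZHAO, P. and ZHOU, Z.-H. (2025). Heavy-tailed linear bandits: Huber regression with one-pass update. arXiv:2503.00419.

ZHANG, L., ZHAO, Y. and GUO, L. (2022). Identification and adaptation with binary-valued observations under non-persistent excitation condition. *Automatica* **138** 110158.

ZHENG, X. and GUO, L. (2024). $L_1$-based adaptive identification with saturated observations. arXiv:2412.10695.
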